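\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Approximating the total weighted pairwise connection time on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The edges of a tree are built one at a time, and the goal is to minimize the weighted sum of the times at which given pairs of vertices become connected. General scheduling results approximate this problem within a factor of 2. For arbitrary trees, lengths and weights, we give a deterministic polynomial algorithm with ratio $4/3+\varepsilon$ for any fixed $\varepsilon>0$, and a randomized polynomial algorithm with ratio $4/3-10^{-7}$. On stars, a reduction to MIN 2-SAT gives expected ratio $1.1037$. Under the Small-Set Expansion Hypothesis, even stars admit no polynomial approximation scheme unless P=NP.

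\section{Introduction}

When a network is built or repaired with limited resources, the order of the work determines how long each pair of locations waits for a connection. Averbakh \cite{averbakh} introduced the problem of minimizing the weighted sum of these waiting times and called it Problem A. If all pairs share a vertex, it becomes the flowtime network construction problem \cite{ap}, also known as expanding search \cite{alpern}, which is polynomially solvable on trees. For arbitrary pairs, Averbakh proved strong NP-hardness on stars and gave an exact $O(n^{l+2})$ algorithm for trees with $n$ vertices and $l$ leaves.

To justify that algorithm, he expressed Problem A on a tree as the scheduling problem $1|\mbox{prec}|\sum w_jC_j$: each pair is a job, and its predecessors are the edges of its path. This scheduling problem has a 2-approximation algorithm \cite{hall,chekuri,margot}, and the factor 2 is optimal under a variant of the Unique Games Conjecture \cite{bansalkhot}. We ask \emph{whether the factor 2 can be beaten when the sets of predecessors are paths in a tree}.

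To our knowledge, this question has not been considered. The closest result is due to Amb\"uhl et al.\ \cite{amms}, whose framework gives the ratio $2-2/(d+1)$ if each path has at most $d$ edges. This is $4/3$ on stars, but it tends to 2 as the paths get longer. Stars include the minimum latency vertex cover problem, for which Farhadi et al.\ \cite{farhadi} obtained the ratio $4/3$ and a matching integrality gap.

We answer the question positively. First, we give a deterministic $(4/3+\varepsilon)$-approximation algorithm for all trees, so that long paths cause essentially no loss. The main step is to show that an optimal solution of a suitable relaxation cannot remain very fractional for long, because a concave transformation of both time and progress would then improve it. Second, we show that $4/3$ is the limit of this relaxation but not of the problem: a randomized algorithm that also uses semidefinite programming has ratio $4/3-10^{-7}$ on all trees. This is below the bound of \cite{amms,farhadi} for stars. Third, for stars themselves we obtain the expected ratio $1.1037$ by combining an idea of Amb\"uhl and Mastrolilli \cite{am} with the MIN 2-SAT algorithm of Avidor and Zwick \cite{avidor}. We also deduce from \cite{rst} that, under the Small-Set Expansion Hypothesis, the ratio cannot be brought arbitrarily close to 1 unless P=NP.

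\section{The problem}

Let $T=(V,E)$ be a tree with $n$ vertices and rational edge lengths $c_e>0$. Some pairs of distinct vertices, called \emph{r-pairs} in \cite{averbakh}, have positive rational weights. We identify an r-pair with the edge set $P$ of the path joining its vertices. Its weight is $w_P$, and $\cal R$ is the set of all r-pairs. A solution is an order $\pi$ of $E$. The edges are built in this order, starting at time 0, and edge $e$ takes time $c_e$. The \emph{connection time} $t_P$ is the time when the last edge of $P$ is completed. \textbf{Problem A} is to minimize $Z(\pi)=\sum_{P\in\cal R}w_Pt_P$. The optimal value is denoted $Z^*$.

For $S\subseteq E$, define
\[
c(S)=\sum_{e\in S}c_e,\qquad W(S)=\sum_{P\in{\cal R}:\,P\subseteq S}w_P,\qquad f(S)=c(S)-W(S).
\]
If ${\cal R}$ is empty, every order is optimal. Otherwise we scale the data so that $c(E)=W(E)=1$; \emph{this normalization is assumed throughout}. The function $W$ is supermodular, so $f$ is submodular, and $f(\emptyset)=f(E)=0$.

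Let $S_e$ be the set of edges that precede $e$ in $\pi$. While $e$ is being built, the unconnected r-pairs have weight $1-W(S_e)$. Since $\sum_e c_e\,c(S_e)=\frac12(1-\sum_ec_e^2)$, we have
\begin{equation}\label{identity}
Z(\pi)=\sum_{e}c_e\bigl(1-W(S_e)\bigr)=\frac12+\frac12\sum_ec_e^2+\sum_ec_ef(S_e).
\end{equation}
An instance is \emph{irreducible} if $f(S)\ge0$ for all $S\subseteq E$. From (\ref{identity}) we get the lower bound used in \cite{chekuri,margot}.

\begin{obs}\label{half}
An irreducible instance has $Z^*\ge1/2$.
\end{obs}

We write $u^+$ for $\max\{u,0\}$ and $\Ex$ for expectation.

\section{Problem A on trees}

\subsection{Hardness of approximation on a star}

In an edge-weighted graph, let $(u,v)$ be an edge drawn in proportion to its weight and oriented at random. For a vertex set $S$, put $\mu(S)=\Pr[u\in S]$ and $\partial(S)=\Pr[u\in S,\ v\notin S]$. We use the following special case of a result of Raghavendra, Steurer and Tulsiani (\cite{rst}, Theorem 3.5). There is a constant $a>0$ such that, for every sufficiently small $\eta>0$ and $q=\lceil1/\eta\rceil$, the Small-Set Expansion Hypothesis implies that it is NP-hard to distinguish two cases:

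a) the vertices can be partitioned into $q$ sets, each with $\mu=1/q$ and $\partial\le2\eta/q$;

b) $\partial(S)\ge a\sqrt\eta$ whenever $1/4\le\mu(S)\le3/4$.

\begin{thm}\label{hard}
Under the Small-Set Expansion Hypothesis, there is a constant $\rho_0>1$ such that it is NP-hard to approximate Problem A on stars within $\rho_0$.
\end{thm}

\textbf{Proof}. Build a star with center $o$ and an edge $(o,v)$ of length $\mu(\{v\})$ for each non-isolated vertex $v$ of the graph. Each graph edge becomes an r-pair whose weight is its probability; a loop at $v$ becomes the r-pair $\{o,v\}$. Identifying $(o,v)$ with $v$, we have $c=\mu$ and $f=\partial$.

In case a), build the $q$ sets one after another. Then $f(S_e)\le2\eta+1/q\le3\eta$ and $c_e\le\eta$ for all $e$, so $Z^*\le\frac12+4\eta$ by (\ref{identity}).

In case b), if some $c_e\ge1/4$, then $Z^*\ge\frac12+\frac1{32}$. Otherwise, in any order, the edges under construction during $[1/2,3/4]$ have $1/4\le c(S_e)\le3/4$, so $Z^*\ge\frac12+a\sqrt\eta/4$. For a small fixed $\eta$, the two cases differ by a constant factor. $\Box$

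\subsection{Splitting an instance}

A nonempty proper subset $S$ of $E$ defines two smaller instances of Problem A on trees. In the first, we contract the edges outside $S$ and keep the r-pairs $P\subseteq S$. In the second, we contract $S$ and replace every other r-pair $P$ with $P\setminus S$, adding the weights of paths that coincide. If orders for these instances have values $Z_1$ and $Z_2$ (before rescaling), their concatenation has value
\[
Z_1+Z_2+\Delta(S),\qquad\mbox{where }\ \Delta(S)=c(S)\bigl(1-W(S)\bigr).
\]
We call $S$ a \emph{splitter} if $f(S)-\min f\le\Delta(S)/5$. The next lemma is an approximate version of Sidney's decomposition theorem \cite{sidney}.

\begin{lem}\label{split}
Let $S$ be a splitter and $\rho\ge5/4$. The concatenation of $\rho$-approximate orders for the two smaller instances is $\rho$-approximate for the original instance.
\end{lem}

\textbf{Proof}. In an optimal order, move $S$ to the front, keeping the order within $S$ and within $E\setminus S$. The set $S_e$ becomes $S_e\cap S$ if $e\in S$, and $S_e\cup S$ otherwise. By submodularity, each of $f(S_e\cap S)$ and $f(S_e\cup S)$ is at most $f(S_e)+f(S)-\min f$. By (\ref{identity}), the objective grows by at most $\Delta(S)/5$. Hence the optimal values of the smaller instances sum to at most $Z^*-\frac45\Delta(S)$. The concatenation in the statement therefore has value at most $\rho(Z^*-\frac45\Delta(S))+\Delta(S)\le\rho Z^*$. $\Box$

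A minimizer of the submodular function $f$ can be found in polynomial time, and it is a splitter if the instance is not irreducible. Repeated splitting creates fewer than $2n$ instances. So, for ratios $\rho\ge5/4$, it is enough to handle irreducible instances.

\subsection{A deterministic algorithm}\label{secdet}

\begin{thm}\label{det}
For every integer $k\ge2$, Problem A on trees has a deterministic $(4/3+4/k)$-approximation algorithm whose running time is $2^{O(k^4\log k)}$ times a polynomial in the input size.
\end{thm}

By Observation \ref{half}, it suffices to achieve the additive error $1/6+2/k$. Put $N=k^2$ and $\alpha=k^{-4}$.

We begin with a standard type of tree partition (cf.\ \cite{frederickson}). Given a set $B\subseteq V$ of \emph{portals}, a \emph{piece} is a maximal subtree that has no portal as an internal vertex. The pieces partition $E$.

\begin{obs}\label{pieces}
In polynomial time, we can find a set $B$ of at most $6/\alpha$ portals such that each piece contains at most two portals, and each piece of length greater than $2\alpha$ is a single edge joining two portals.
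\end{obs}

The proof is in the Appendix. Fix such a set $B$. Pieces of length at most $2\alpha$ are called \emph{short}, and the others are called \emph{long edges}. If a piece has two portals, the path between them is its \emph{spine}. There are at most $|B|$ spines, and each long edge is a spine.

An r-pair is \emph{local} if it lies in one piece. Let $\gamma$ be the total weight of the local r-pairs. A non-local r-pair passes through a portal, and its part in each piece that it uses is a spine, except possibly in the first and the last piece.

Our relaxation allows edges to be built fractionally, but gives each spine a definite completion time. A \emph{fractional schedule} consists of nondecreasing functions $x_e,z_P:[0,1)\to[0,1]$ for $e\in E$ and $P\in\cal R$, and a number $r_K\in[0,1]$ for each spine $K$, such that for all $t$:
\begin{itemize}
\item[(F1)] $\sum_ec_ex_e(t)\le t$;
\item[(F2)] $z_P(t)\le x_e(t)$ if $e\in P$;
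\item[(F3)] $x_e(t)=1$ if $e\in K$ and $t\ge r_K$;
\item[(F4)] $z_P(t)=0$ if $K\subseteq P$ and $t<r_K$.
\end{itemize}
Its \emph{area} is $\sum_Pw_P\int_0^1z_P(t)\,dt$. An order $\pi$ gives a fractional schedule of area $1-Z(\pi)$: let $x_e$ and $z_P$ jump from 0 to 1 when $e$ and $P$ are completed, and let $r_K$ be the completion time of $K$.

A \emph{grid schedule} is a fractional schedule whose functions are constant on each interval $[j/N,(j+1)/N)$ and whose numbers $r_K$ are multiples of $1/N$. For fixed numbers $r_K$, maximizing the area of a grid schedule is a linear program. We round its solution by the $\alpha$-point method (see \cite{goemans}), with one threshold for each piece.

\begin{alg}\label{algo}~\\
1. Find a grid schedule $(x,z,r)$ of maximum area by solving at most $(N+1)^{|B|}$ linear programs.\\
2. For each short piece, independently draw a threshold $\theta$ uniformly from $(0,1]$. For each edge $e$ of the piece, let $\tau_e$ be the least $t$ with $x_e(t)\ge\theta$, or $1$ if there is no such $t$. For each long edge $e$, let $\tau_e=r_{\{e\}}$.\\
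3. Output the edges by nondecreasing $\tau_e$, breaking ties by a fixed order.
\end{alg}

Let $\cal A$ be the area found in Step 1. In any fractional schedule, we can replace the argument $t$ of each function with $\lfloor Nt\rfloor/N$, and each $r_K$ with $\lceil Nr_K\rceil/N$. The result is a grid schedule. Since the functions $z_P$ are monotone, the area falls by at most $1/N$. Therefore,
\begin{equation}\label{nearopt}
\mbox{every fractional schedule has area at most }{\cal A}+1/N.
\end{equation}
In particular, $1-{\cal A}\le Z^*+1/N$. The loss caused by rounding is governed by
\[
L=\sum_{P\ \mathrm{non\mbox{-}local}}w_P\int_0^1z_P(t)\bigl(1-z_P(t)\bigr)\,dt .
\]

\begin{lem}\label{round}
The order $\pi$ produced by Algorithm \ref{algo} satisfies $\Ex Z(\pi)\le1-{\cal A}+L+1/k$.
\end{lem}

\textbf{Proof}. Let $\tau_P=\max_{e\in P}\tau_e$, and consider $t<1$ with $z_P(t)>0$. By (F4), each spine $K\subseteq P$ has $r_K\le t$. By (F3) and Step 2, its edges always have $\tau_e\le t$. The remaining edges of $P$ lie in at most two short pieces, and in at most one if $P$ is local. By (F2), they have $\tau_e\le t$ whenever the thresholds of these pieces are at most $z_P(t)$. So $\Pr[\tau_P\le t]$ is at least $z_P(t)^2$, and at least $z_P(t)$ if $P$ is local. Integration over $t$ gives
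\[
\sum_Pw_P\,\Ex\tau_P\le1-{\cal A}+L.
\]

Let $\ell(t)$ be the total length of the edges with $\tau_e\le t$. For $t<1$, we have $\Ex\ell(t)\le\sum_ec_ex_e(t)\le t$. Long edges contribute a constant to $\ell(t)$, and the short pieces $E_i$ contribute independently. Hence the variance of $\ell(t)$ is at most $\frac14\sum_ic(E_i)^2\le\alpha/2$. Also $\ell(1)=1$. It follows that
\[
M=\max_{0\le j\le N}\bigl(\ell(j/N)-j/N\bigr)^+
\]
satisfies $\Ex M^2\le N\alpha/2$, and so $\Ex M\le1/k$. Each $\tau_P$ is a multiple of $1/N$, so $t_P\le\ell(\tau_P)\le\tau_P+M$. The lemma follows. $\Box$

The trivial bound $L\le1/4$ already gives a ratio close to $3/2$. The next lemma improves it by using the optimality of the schedule.

\begin{lem}\label{key}
$\displaystyle L\le\frac16-\frac{\gamma}{24}+\frac1{2k}$.
\end{lem}

\textbf{Proof}. Let $\lambda=2/k\le1$ and $g(u)=u+\lambda u(1-u)$. This is a concave increasing bijection of $[0,1]$. Apply it both to time and to progress:
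\[
\tilde x_e(g(t))=g(x_e(t)),\qquad\tilde z_P(g(t))=g(z_P(t)),\qquad\tilde r_K=g(r_K).
\]
Monotonicity and (F2)--(F4) are preserved, because $g$ is increasing and fixes 0 and 1. Condition (F1) is preserved by Jensen's inequality:
\[
\sum_ec_e\,g(x_e(t))\le g\Bigl(\sum_ec_ex_e(t)\Bigr)\le g(t).
\]
So $(\tilde x,\tilde z,\tilde r)$ is a fractional schedule. Its area is $\sum_Pw_P\int_0^1g(z_P(t))g'(t)\,dt$. For $z,t\in[0,1]$,
\[
g(z)g'(t)=z+\lambda\bigl[z(1-z)+z(1-2t)\bigr]+\lambda^2z(1-z)(1-2t).
\]
The area is thus at least ${\cal A}+\lambda D-\lambda^2/4$, where
\[
D=\sum_{P\in\cal R}w_P\int_0^1\bigl[z_P(1-z_P)+z_P(1-2t)\bigr]\,dt .
\]
By (\ref{nearopt}), $D\le1/(\lambda N)+\lambda/4=1/k$. On the other hand,
\begin{align*}
2L-D={}&\sum_{P\ \mathrm{non\mbox{-}local}}w_P\int_0^1\bigl(2tz_P-z_P^2\bigr)\,dt\\
&+\sum_{P\ \mathrm{local}}w_P\int_0^1\bigl[(2t-1)z_P-z_P(1-z_P)\bigr]\,dt .
\end{align*}
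The first integrand is at most $t^2$, whose integral is $1/3$. The second is at most $(2t-1)^+$, whose integral is $1/4$. Hence $2L\le(1-\gamma)/3+\gamma/4+1/k$. $\Box$

\begin{obs}\label{derand}
Given the schedule of Step 1, thresholds for which $Z(\pi)\le\Ex Z(\pi)$ can be found deterministically in polynomial time.
\end{obs}

The proof is in the Appendix. Since $1/N\le1/(2k)$, Lemmas \ref{round} and \ref{key} show that the derandomized algorithm finds an order $\pi$ with
\begin{equation}\label{additive}
Z(\pi)\le Z^*+\frac16-\frac\gamma{24}+\frac2k .
\end{equation}
For an irreducible instance, this is at most $(4/3+4/k)Z^*$. Together with Lemma \ref{split}, this proves Theorem \ref{det}.

\begin{rem}\label{gap}
The relaxation cannot certify a ratio below $4/3$. Take a star with $m$ equal edges, and give all pairs of leaves equal weights. Every order has value $2(m+1)/(3m)$. For large $m$, the construction in the Appendix makes the center the only portal. Then there are no spines, and $x_e(t)=z_P(t)=t$ is a fractional schedule of area $1/2$.
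\end{rem}

\subsection{A randomized algorithm with a ratio below 4/3}

\begin{thm}\label{below}
There is a randomized polynomial algorithm for Problem A on trees that, with probability at least $1-2^{-n}$, finds an order of value at most $(4/3-10^{-7})Z^*$.
\end{thm}

We have not optimized the constants. Fix
\[
k=2\cdot10^7,\qquad\delta=10^{-6},\qquad\sigma=10^{-4},
\]
and let $B$ and $\gamma$ be as in Section \ref{secdet}. Note that $\ln(|B|+1)\le\ln(6k^4+1)<70$.

For an irreducible instance, (\ref{additive}) already gives a ratio below $4/3$, unless $Z^*$ is close to $1/2$ and $\gamma$ is small. In that remaining case we show that the instance can be split further.

\begin{lem}\label{find}
There are an absolute constant $p_0>0$ and a randomized polynomial procedure that finds a splitter with probability at least $p_0$ in every irreducible instance with $Z^*\le\frac12+\delta$ and $\gamma\le10^{-3}$.
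\end{lem}

The procedure perturbs the values of a semidefinite relaxation by a small Gaussian projection, as Charikar, Makarychev and Makarychev \cite{cmm} do for MAX 2-SAT. The difficulty is that an r-pair needs all of its edges, and their number is unbounded. We overcome it by assigning vectors to all paths of the tree. Along the subpaths that start at a portal, the perturbed values form a random walk with a drift, and its maximum can be bounded regardless of the number of steps.

\medskip
\textbf{Proof}. \emph{The relaxation.} We look for a vector $v_Q$ for each nonempty path $Q$ of $T$. Write $y_Q=\|v_Q\|^2$, and abbreviate the path $\{e\}$ to $e$. The constraints are:
\begin{itemize}
\item[(V1)] $y_Q\le1$ for all $Q$, and $\|v_e-v_{e'}\|^2\le1$ for all $e,e'\in E$;
\item[(V2)] $\langle v_Q,v_{Q'}\rangle=y_{Q'}$ whenever $Q\subseteq Q'$;
\item[(V3)] $\sum_ec_ey_e-\sum_Pw_Py_P\le\delta$;
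\item[(V4)] $\sum_{e}\sum_{e'}c_ec_{e'}\|v_e-v_{e'}\|^2\ge0.33$.
\end{itemize}
This semidefinite program has polynomial size. To see that it is feasible, take an optimal order, and let the random set $S$ equal $S_e$ with probability $c_e$. Let $v_Q$ be the indicator of the event $Q\subseteq S$, with the inner product $\langle u,v\rangle=\Ex[uv]$. Then (V1) and (V2) hold. By (\ref{identity}), the nonnegative quantities $\Ex f(S)$ and $\frac12\sum_ec_e^2$ are at most $\delta$. The first of them is the left side of (V3). Since $u(1-u)$ is 1-Lipschitz on $[0,1]$, the left side of (V4) is
\[
2\sum_ec_e\,c(S_e)\bigl(1-c(S_e)\bigr)\ge2\int_0^1u(1-u)\,du-\sum_ec_e^2\ge\frac13-2\delta>0.33 .
\]

\emph{The procedure.} Take any feasible vectors and a standard Gaussian vector $\xi$. For an edge $e$ and a portal $p$, let $Q(e,p)$ be the smallest path that contains both. Define
\[
X_Q=y_Q+\sigma\langle\xi,v_Q\rangle,\qquad
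H_e=\max\Bigl\{X_e,\ \ y_e-3\sigma,\ \ \max_{p\in B}X_{Q(e,p)}\Bigr\}.
\]
There are at most $n$ different sets $U_s=\{e:H_e>s\}$, $s\in\mathbb R$. Test each of them for being a splitter.

\emph{Estimates for edges.} If $Q\subseteq Q'$, then (V2) gives $\|v_Q-v_{Q'}\|^2=y_Q-y_{Q'}$. Call this number $d$. The variable $X_{Q'}-X_Q$ is Gaussian with mean $-d$ and variance $\sigma^2d$, so
\begin{equation}\label{mgf}
\Ex\exp\bigl(2(X_{Q'}-X_Q)/\sigma^2\bigr)=1 .
\end{equation}
Let $Y=\max_{p\in B}(X_{Q(e,p)}-X_e)^+$. By (\ref{mgf}), $\Ex\exp(2Y/\sigma^2)\le|B|+1$. Jensen's inequality gives $\Ex Y\le35\sigma^2=0.0035\sigma$. Since $\|v_e\|\le1$, we also have $\Ex(y_e-3\sigma-X_e)^+\le\sigma\,\Ex(G-3)^+<0.0005\sigma$, where $G$ is standard normal. Therefore,
\begin{equation}\label{edges}
H_e\ge X_e\qquad\mbox{and}\qquad\Ex[H_e-X_e]\le0.004\sigma .
\end{equation}

\emph{Estimates for r-pairs.} We claim that
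\begin{equation}\label{pairs}
\Ex\min_{e\in P}H_e\ge
\begin{cases}y_P-3\sigma&\mbox{if $P$ is local},\\ y_P-\sigma^2&\mbox{otherwise}.\end{cases}
\end{equation}
The first case holds because $H_e\ge y_e-3\sigma\ge y_P-3\sigma$ for $e\in P$.

In the second case, take a portal $p$ on $P$, and consider the edges $e$ of $P$ on one side of $p$. Their paths $Q(e,p)$, together with $P$, form a chain $P=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_m$. By (V2), $\langle v_{Q_i},v_{Q_j}\rangle=y_{Q_i}$ for $i\le j$. Hence the differences $v_{Q_{i-1}}-v_{Q_i}$ are pairwise orthogonal, and the variables $X_{Q_{i-1}}-X_{Q_i}$ are independent. By (\ref{mgf}), the sequence $\exp(2(X_P-X_{Q_i})/\sigma^2)$ is a nonnegative martingale with mean 1. Doob's maximal inequality gives
\[
\Pr\Bigl[\max_{0\le i\le m}(X_P-X_{Q_i})\ge u\Bigr]\le\exp(-2u/\sigma^2)\qquad(u\ge0).
\]
So this nonnegative maximum has expectation at most $\sigma^2/2$. Adding the bounds for the two sides of $p$, and using $H_e\ge X_{Q(e,p)}$, proves (\ref{pairs}).

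\emph{Finding the splitter.} Since lengths and weights both sum to 1,
\[
I_1:=\int_{-\infty}^{\infty}f(U_s)\,ds=\sum_ec_eH_e-\sum_Pw_P\min_{e\in P}H_e .
\]
By (V3), (\ref{edges}) and (\ref{pairs}),
\[
\Ex I_1\le\delta+0.004\sigma+\sigma^2+3\gamma\sigma<0.018\sigma .
\]
Next,
\[
I_2:=\int_{-\infty}^{\infty}c(U_s)\bigl(1-c(U_s)\bigr)\,ds=\frac12\sum_e\sum_{e'}c_ec_{e'}|H_e-H_{e'}| .
\]
Shifting a centered Gaussian variable does not decrease its mean absolute value. Using (V1), we get
\[
\Ex|X_e-X_{e'}|\ge\sigma\sqrt{2/\pi}\,\|v_e-v_{e'}\|\ge0.79\,\sigma\|v_e-v_{e'}\|^2.
\]
By (V4) and (\ref{edges}), $\Ex I_2\ge\frac12(0.79\cdot0.33-0.008)\sigma>0.12\sigma$.

Thus $\Psi=I_2-5I_1$ has $\Ex\Psi>0.03\sigma$. Irreducibility gives $I_1\ge0$, so $\Psi^+\le I_2\le\sum_ec_e|H_e|$. Each $H_e$ is a maximum of $|B|+2$ variables with second moments at most 2. Hence $\Ex(\Psi^+)^2\le2(6k^4+2)$. By the Cauchy--Schwarz inequality,
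\[
\Pr[\Psi>0]\ge\frac{(0.03\sigma)^2}{2(6k^4+2)}=:p_0 .
\]
If $\Psi>0$, then some $U=U_s$ satisfies
\[
0\le5f(U)<c(U)\bigl(1-c(U)\bigr)\le\Delta(U),
\]
where the last step uses $W(U)\le c(U)$. This set is neither empty nor equal to $E$, and $\min f=0$. So it is a splitter. $\Box$

As is customary, we have treated the semidefinite program and the Gaussian variables as exact. The final estimates have constant slack, so polynomially many bits of precision suffice.

\medskip
\textbf{Proof of Theorem \ref{below}}. If the current instance is not irreducible, split it at a minimizer of $f$ and recurse. Otherwise, run the procedure of Lemma \ref{find} independently $\lceil3n/p_0\rceil$ times, where $n$ refers to the original tree. If a splitter is found, split and recurse. If none is found, or the semidefinite program is infeasible, use the derandomized Algorithm \ref{algo}.

Fewer than $2n$ instances arise. So, with probability at least $1-2n\exp(-3n)\ge1-2^{-n}$, each instance passed to Algorithm \ref{algo} has $Z^*>\frac12+\delta$ or $\gamma>10^{-3}$. In the first case, the additive error in (\ref{additive}) is at most
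\[
\frac16+10^{-7}<\Bigl(\frac13-10^{-7}\Bigr)\Bigl(\frac12+10^{-6}\Bigr)<\Bigl(\frac13-10^{-7}\Bigr)Z^*.
\]
In the second case, it is at most $\frac16-4\cdot10^{-5}$, which is less than $(\frac13-10^{-7})Z^*$ by Observation \ref{half}. Lemma \ref{split} carries the ratio $4/3-10^{-7}$ back to the original instance. $\Box$

\section{The case of a star}

In \emph{weighted MIN 2-SAT}, we are given weighted disjunctions of at most two literals each, and we seek a truth assignment that minimizes the weight of the satisfied ones. Avidor and Zwick \cite{avidor} gave a randomized polynomial algorithm for it with expected ratio $1.1037$.

Consider a tournament whose nodes are the edges of $T$. We read an arc $e'\to e$ as ``$e'$ precedes $e$''. Put $S_e=\{e':e'\to e\}$, and define the \emph{value} of the tournament as $\sum_ec_e(1-W(S_e))$. For a transitive tournament, this is the value of the corresponding order. The next lemma restates, for our setting, the result of Amb\"uhl and Mastrolilli \cite{am} that transitivity can be dropped in $1|\mbox{prec}|\sum w_jC_j$. A short proof along their lines is in the Appendix.

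\begin{lem}\label{tour}
Any tournament on $E$ can be converted in polynomial time into an order of no greater value.
\end{lem}

\begin{thm}\label{star}
A $\rho$-approximation algorithm for weighted MIN 2-SAT gives a $\rho$-approximation algorithm for Problem A on stars. In particular, stars admit a randomized polynomial algorithm with expected ratio $1.1037$.
\end{thm}

\textbf{Proof}. Introduce one Boolean variable for each unordered pair $\{e,e'\}$ of edges, with the two literals $[e\to e']$ and $[e'\to e]$. Truth assignments are then exactly the tournaments. For each r-pair $P$ and each $e\notin P$, introduce the clause $\bigvee_{e'\in P}[e\to e']$ with weight $c_ew_P$. On a star, it has at most two literals. It is satisfied if and only if $P\not\subseteq S_e$. So the value of a tournament is the weight of the satisfied clauses plus the nonnegative constant $\sum_Pw_Pc(P)$. An optimal order is one of the tournaments, so a $\rho$-approximate assignment gives a tournament of value at most $\rho Z^*$. It remains to apply Lemma \ref{tour}. $\Box$

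Minimum latency vertex cover is the case of a star with equal lengths and equally weighted pairs of leaves. For it, Theorem \ref{star} improves the ratio $4/3$ of \cite{farhadi}.

\section{Conclusions}

The factor 2 of precedence-constrained scheduling is not the limit for Problem A on trees. We obtained the ratio $4/3+\varepsilon$ deterministically, and a ratio strictly below $4/3$ with randomization. Under the Small-Set Expansion Hypothesis, some constant ratio above 1 is NP-hard to achieve.

We have not determined the exact threshold, and we do not know whether trees are harder to approximate than stars. The running times in Theorems \ref{det} and \ref{below} contain very large constants, so a practical algorithm with a comparable guarantee would also be of interest.

\vspace{0.4in}

\textbf{APPENDIX}

\medskip
\textbf{Proof of Observation \ref{pieces}}. Root the tree and process its vertices from the leaves upward. For a vertex $v$, let $b(v)=\sum_u(c_{(v,u)}+b'(u))$, where the sum is over the children of $v$. If $b(v)>\alpha$, make $v$ a portal and set $b'(v)=0$. Otherwise set $b'(v)=b(v)$. No edge is counted in $b(v)$ for two different portals $v$, so there are fewer than $1/\alpha$ portals. A piece whose top vertex $v$ is a portal consists of one edge $(v,u)$ and further edges of total length $b'(u)\le\alpha$. Any other piece contains the root and has length at most $\alpha$.

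Next, make portals of both endpoints of every edge longer than $\alpha$. There are now fewer than $3/\alpha$ portals, and each piece is either such an edge or has length at most $2\alpha$.

Finally, take the smallest subtree that contains all portals, and make portals of its vertices of degree at least 3. There are fewer of these than leaves of the subtree, so $|B|\le6/\alpha$. The length property is preserved. If a piece contained three portals, they would be leaves of the piece, and their median would be an internal vertex of it. But this median is a portal, a contradiction. $\Box$

\medskip
\textbf{Proof of Observation \ref{derand}}. The values $x_e(j/N)$ divide $(0,1]$ into at most $N|E|+1$ intervals, and only the interval that contains a threshold matters. We fix the thresholds one at a time, without increasing the conditional expectation of $Z(\pi)$. By (\ref{identity}), it suffices to compute the conditional probabilities of the events $P\subseteq S_e$. To do so, condition also on the interval of the threshold of the piece containing $e$, if that threshold is still random. Then $\tau_e$ is fixed, and $P\subseteq S_e$ is an intersection of independent events, one for each piece. The probability of each of them is found by enumerating the intervals. $\Box$

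\medskip
\textbf{Proof of Lemma \ref{tour}}. A \emph{pivot} at a node $h$ reverses all arcs from $E\setminus(S_h\cup\{h\})$ to $S_h$. These are the arcs opposite to $h$ in directed triangles. The pivot replaces $S_e$ with $S_e\cap S_h$ if $e\to h$, and with $S_e\cup S_h$ if $h\to e$. It leaves $S_h$ unchanged. Let $d_h$ be the resulting decrease in value. Grouping terms by arcs and using supermodularity, we get
\[
\sum_hc_hd_h=\sum_{e\to h}c_ec_h\bigl[W(S_e\cap S_h)+W(S_e\cup S_h)-W(S_e)-W(S_h)\bigr]\ge0 .
\]
A node in no directed triangle has $d_h=0$. So, if the tournament is not transitive, some node $h$ in a directed triangle has $d_h\ge0$. After a pivot at $h$, this node is in no directed triangle.

Suppose that a node $j$ was in no directed triangle before the pivot. Then all arcs between $S_j$, $\{j\}$ and the set of remaining nodes point forward in this order. These arcs lie on no directed cycle, so the pivot does not reverse them, and $j$ is still in no directed triangle. Hence at most $|E|$ pivots produce a transitive tournament. $\Box$

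\end{document}
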